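# How many examples does it take to learn a random monotone DNF?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random monotone DNF with $t=n^{\Theta(1)}$ terms is determined by about $t$ uniform random examples, but the known polynomial-time learners use at least about $t^2$. We find the exact exponent of the price for using fewer, in the statistical query model. For each fixed $0<\delta\le1$, the formula can be identified from $\tilde O(t^{2-\delta})$ examples in time $n^{\delta\log t+O(1)}$. Conversely, for every $\beta<\delta$, a learner that makes $n^{\beta\log t}$ statistical queries at the accuracy of such a sample does essentially no better than a constant hypothesis. We also show that the critical rate of adversarial label noise for efficient statistical learning is $t^{-1/2}$.

## 1 Introduction

**1.1 Motivation and background.** Let $f$ be the OR of $t=n^{\Theta(1)}$ independent random monotone conjunctions, each on $k=\lfloor\log_2 t\rfloor$ of the variables $x_1,\dots,x_n$. Jackson, Lee, Servedio and Wan [JLSW08] proved that $f$ can be learned in polynomial time from uniform random examples. They decide whether a few variables occur together in a term by estimating a Fourier coefficient to within $\Theta(1/t)$, which takes about $t^2$ examples.

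On the other hand, $f$ has a description of $\tilde O(t)$ bits. A learner that can afford to try all $\binom nk$ possible terms therefore needs only $\tilde O(t)$ examples. Is the quadratic sample a feature of the algorithm or of the formulas? And how much work does it take to learn from $t^{3/2}$ examples?

We answer these questions for statistical query (SQ) algorithms [Kea98], a class that includes the algorithm of [JLSW08]. To measure sample size we use the oracle $\mathrm{VSTAT}(m)$ of Feldman et al. [FGR+17], which estimates expectations to the accuracy that $m$ examples would give.

**1.2 Previous work.** Jackson and Servedio [JS06] learned random monotone DNF with $t\le n^{2-\Omega(1)}$ terms. Arbitrary polynomial size was reached in [JLSW08] and by Sellie [Sel08], who then exactly learned random non-monotone DNF [Sel09]. We know of no earlier bound showing that efficient learners need polynomially more examples than the information-theoretic minimum in this model. Foroughmand-Araabi and Goliaei [FG26] recently proved a superpolynomial SQ lower bound for monotone DNF, using specially constructed formulas.

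Gaps between the sample sizes of efficient and unrestricted learners are known for classes built from cryptographic primitives [DGR99, Ser00] and for agnostic problems [DLS13]. The closest antecedent of our tradeoff is the planted biclique bound of [FGR+17]. It has the same shape, with an unspecified constant in the exponent, and was extended to several small bicliques in [MR26]. All of [FGR+17, MR26, FG26] compare the target with one fixed reference distribution.

For adversarial noise, Dachman-Soled et al. [DFT+15] derived SQ lower bounds from the fact that Tribes is within $O(n^{-1/3})$ of a bounded function with no low-degree Fourier coefficients.

**1.3 Our results.** Our main result gives the whole tradeoff, including the constant in the exponent.

**Theorem 1. [Informally]** *Fix $0<\delta\le 1$. A random monotone $t$-term DNF can be identified exactly with $n^{\delta\log t+O(1)}$ queries to $\mathrm{VSTAT}(\tilde O(t^{2-\delta}))$, or in that much time from $\tilde O(t^{2-\delta})$ examples. For any fixed $\beta<\delta$, it is impossible to gain a constant advantage over the hypothesis $h\equiv1$ with $n^{\beta\log t}$ such queries.*

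So the sample exponent $2$ of [JLSW08] is optimal for efficient SQ learners. At the other end, with $\tilde O(t)$ examples, trying all terms is essentially optimal. In between, each halving of the sample multiplies the work by about $n$.

Since precision about $1/t$ is needed, one might expect that corrupting slightly more than a $1/t$ fraction of the labels defeats efficient learning. The true threshold is much higher.

**Theorem 2. [Informally]** *Fix $\delta>0$. Random monotone $t$-term DNF can be properly learned in polynomial time under adversarial label noise of rate $t^{-1/2-\delta}$. At rate $t^{-1/2+\delta}$, no efficient SQ learner gains a constant advantage over $h\equiv 1$.*

**1.4 Our technique.** Comparison with a fixed reference is poorly suited to Theorem 1. The number of terms containing $x_1$ fluctuates by about $\sqrt{tk/n}$, and each has mass about $1/t$. Thus roughly $tn$ examples should already distinguish the target from any fixed reference, and $tn$ may be far below $t^2$. We have to let the learner discover many facts about the target, and show that they do not lead it to the terms.

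We do this by partitioning almost all formulas into *cells*, each with its own reference. The formulas in a cell share $o(t)$ terms, and their other terms are well spread. As a result, no large subfamily of a cell has a noticeable average at high Fourier degrees. Also, no large subfamily can shift the average at low degrees.

Both properties come from maximizing a single potential. The spreading step follows the decomposition into blockwise-dense sources [GLM+16, CDGS18]. The low-degree step adapts the geometric progress arguments used to characterize SQ learning [Szö09, Fel12]. Section 3 combines them.

The algorithm of Section 4 guesses part of a term, as Alon, Krivelevich and Sudakov [AKS98] guess part of a planted clique. Section 5 shows that random formulas meet the conditions we need, and Section 6 proves the two theorems.

## 2 Preliminaries

Fix a constant $a\ge1$ and suppose that $n^{1/a}\le t\le n^a$. Logarithms are to base 2 and $n$ is sufficiently large. Implicit constants may depend on $a$ and on the fixed exponents $\beta,\delta$. Put
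$$k=\lfloor\log t\rfloor,\quad N=\binom nk,\quad \mu=e^{-t/2^k},\quad c=\lceil3a\rceil+2,\quad J=\Big\lceil \frac{k}{(\log k)^{1/2}}\Big\rceil,\quad d=\Big\lceil \frac{k}{(\log k)^{1/4}}\Big\rceil .$$
Then $e^{-2}<\mu\le e^{-1}$, $J=o(d)$, $d=o(k)$ and $J!=t^{\omega(1)}$.

We identify a set of variables with its conjunction. A *formula* is a tuple $f=(T_1,\dots,T_t)$ of $k$-sets, and it computes their OR. The distribution $\mathcal M_n^{t,k}$ of [JLSW08] is uniform on all $N^t$ formulas. For $I\subseteq[t]$ write
$$U_I=\bigcup_{i\in I}T_i,\qquad T_I=\prod_{i\in I}T_i,\qquad F_I=\prod_{i\in I}(1-T_i).$$
Let $F=F_{[t]}=1-f$, let $F_{-i}=F_{[t]\setminus\{i\}}$, and let $f_{-i}=1-F_{-i}$. Primed symbols refer to a second formula $f'$.

Inner products and norms are under the uniform distribution on $\{0,1\}^n$, and $\|\cdot\|$ is the 2-norm. Let $\chi_S=\prod_{j\in S}(2x_j-1)$, so that the conjunction of $U$ equals $2^{-|U|}\sum_{S\subseteq U}\chi_S$. We split a function by Fourier degree as $g=g^{\le d}+g^{>d}$.

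Hypercontractivity [O'D14, Chapter 9] gives $\|g^{\le d}\|_b\le(b-1)^{d/2}\|g^{\le d}\|$ for $b\ge2$, and $\|g^{\le d}\|\le(p-1)^{-d/2}\|g\|_p$ for $1<p\le2$. Take $p=1+d/k$ and let $\Lambda=(k/d)^{d/2}t^{d/k}=t^{o(1)}$. We obtain
$$\|g^{\le d}\|_b\le t^{o(1)}\|g^{\le d}\|\quad\text{for each fixed } b\ge2, \tag{1}$$
$$\|g^{\le d}\|\le\Lambda\alpha\quad\text{if } |g|\le1,\ \|g\|_1\le\alpha \text{ and } \alpha\ge1/t. \tag{2}$$

Let $F_*$ be the average of $F$ over all formulas, so $F_*(x)=(1-\binom{|x|}{k}/N)^t$. If $|x|$ is within $n^{2/3}$ of $n/2$, then $\binom{|x|}k/N=2^{-k}(1+O(kn^{-1/3}))$. Hence $\|F_*-\mu\|\le n^{-\Omega(1)}$.

A formula is *typical* if it satisfies two conditions:

**(C1)** $|U_I|\ge(k-c)|I|$ whenever $|I|\le2k$.

**(C2)** $\|(F-F_*)^{\le d}\|^2\le4k\Lambda^2/t$. The right side is $t^{-1+o(1)}$.

Every typical formula has
$$\|F^{\le d}-\mu\|\le n^{-\Omega(1)}. \tag{3}$$
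In particular, the hypothesis $h\equiv1$ has error $\mu\pm n^{-\Omega(1)}$.

A *query* is a function $q:\{0,1\}^n\times\{0,1\}\to[0,1]$. If $p$ is its expectation on a labeled example, then $\mathrm{VSTAT}(m)$ may return any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$. We call such an answer *valid*. In our lower bounds the learner may be adaptive, randomized and computationally unbounded, and may output any Boolean function.

## 3 Fourier coefficients and families of monotone DNF

Throughout this section fix constants $0<\beta<\beta'<1$, and put
$$Q=n^{\beta k+1},\qquad \tau^2=t^{\beta'-2}.$$
The goal is Lemma 6, which gives a family of formulas on which every linear statistic is concentrated at scale $\tau$.

**3.1 High-degree correlation of two formulas.** Fix $L\subseteq[t]$ and formulas $f,f'$. Call a pair $(I,I')$ of subsets of $L$ *linked* if $|I|,|I'|\le J$ and $|U_I\cap U'_{I'}|>d$. As in [FG26], we handle the OR by truncated inclusion–exclusion.

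**Lemma 3.** *If $f$ and $f'$ satisfy* **(C1)**, *then*
$$\big|\langle F_L^{>d},(F'_L)^{>d}\rangle\big|\le t^{-\omega(1)}+\sum_{(I,I')\text{ linked}}2^{|U_I\cap U'_{I'}|-(k-c)(|I|+|I'|)}.$$

*Proof.* Let $Y_j=\sum_{I\subseteq L,\,|I|=j}T_I$. A set of $u$ indices is the union of at most $3^u$ ordered pairs of sets. So for $j\le k$, condition **(C1)** and $t<2^{k+1}$ give
$$\|Y_j\|^2\le\sum_{u=j}^{2j}\binom tu3^u2^{-(k-c)u}\le\sum_{u\ge j}\frac{(6\cdot2^c)^u}{u!}. \tag{4}$$
Let $P=\sum_{j\le J}(-1)^jY_j$. The Bonferroni inequalities give $|F_L-P|\le Y_{J+1}$, so $\|F_L-P\|=t^{-\omega(1)}$ by (4). The same holds for $f'$.

Now expand $\langle P^{>d},(P')^{>d}\rangle$. Up to sign, the pair $(I,I')$ contributes $2^{-|U_I|-|U'_{I'}|}$ times the number of subsets of $U_I\cap U'_{I'}$ of size greater than $d$. This vanishes unless the pair is linked, and **(C1)** gives the stated bound. ∎

We will also need a bound on overlaps. Let $w(I,I')=\sum_{i\in I}|T_i\cap U'_{I'}|$ and $\theta=k^6/n$. Fix $f'$ and sets $I,I'$ of size at most $k^2$. For a uniformly random $f$ and an integer $z\ge 0$,
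$$\Pr[w(I,I')\ge z]\le\theta^z. \tag{5}$$
To see this, list the variables of each $T_i$, $i\in I$, in random order. There are at most $k^3$ positions, and any $z$ given positions all fall in $U'_{I'}$ with probability at most $(k^3/n)^z$.

**3.2 Spread families.** A *cell* is a pair $(\mathcal A,K)$, where $\mathcal A$ is a nonempty set of typical formulas, $K\subseteq[t]$, and for each $i\in K$ the term $T_i$ is the same throughout $\mathcal A$. We write $L=[t]\setminus K$, and $\mathbf E_{\mathcal A}$ for the average over $f\in\mathcal A$. The cell is *spread* if, for every $I\subseteq L$ and all $k$-sets $(V_i)_{i\in I}$,
$$\Pr_{f\in\mathcal A}[T_i=V_i\text{ for all }i\in I]\le(2/N)^{|I|}.$$

**Lemma 4.** *Let $(\mathcal A,K)$ be spread, and let $\mathcal B\subseteq\mathcal A$ have $|\mathcal B|\ge|\mathcal A|/Q$. Then $\|\mathbf E_{\mathcal B}F_L^{>d}\|^2\le t^{\beta-2+o(1)}\le\tau^2$.*

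*Proof.* The left side equals $\mathbf E\langle F_L^{>d},(F'_L)^{>d}\rangle$, where $f,f'$ are independent and uniform in $\mathcal B$. Let
$$\ell=\lceil\log Q/\log(1/\theta)\rceil=(\beta+o(1))k,$$
so that $Q\theta^\ell\le1$. We claim that, except with probability $O(t^{-4})$,
$$w(I,I')\le\ell+c(|I|+|I'|)\quad\text{for all nonempty } I,I'\subseteq L\text{ of size at most }k^2. \tag{6}$$

Fix $f'$, $I$ and $I'$. The law of $(T_i)_{i\in I}$ is pointwise at most $Q2^{|I|}$ times the uniform law. By (5), the pair violates (6) with probability at most $2^{|I|}\theta^{c(|I|+|I'|)}$. The sum over all pairs is at most $(\sum_{j\ge1}(2t\theta^c)^j)^2$. This is $O(t^{-4})$, since $2t\theta^c\le t^{-2}$.

Assume (6), and also the statement with $f$ and $f'$ exchanged. Suppose there were linked pairs $(I_1,I'_1),\dots,(I_k,I'_k)$ with $I_1,\dots,I_k$ pairwise disjoint. The unions $I=\bigcup_jI_j$ and $I'=\bigcup_jI'_j$ have size at most $kJ\le k^2$, and so
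$$kd<w(I,I')\le\ell+2ckJ.$$
This contradicts $J=o(d)$.

Hence a maximal disjoint collection of first components of linked pairs has fewer than $k$ members. Its union $H$ has size at most $k^2$ and meets the first component of every linked pair. Symmetrically, some $H'$ of size at most $k^2$ meets every second component. Moreover,
$$\sum_{I:\,I\cap H\ne\emptyset}2^{-(k-2c)|I|}\le|H|\,2^{2c-k}(1+2^{2c-k})^t=O(k^2/t),$$
and likewise for $H'$.

Since $|U_I\cap U'_{I'}|\le w(I,I')$, Lemma 3 and (6) now bound the inner product by $O(2^\ell k^4/t^2)=t^{\beta-2+o(1)}$. On the exceptional event the inner product is at most 1, which adds $O(t^{-4})$ to the expectation. ∎

**3.3 Controlling the low degrees.** A spread family can still vary a great deal at low degrees. We pass to a subfamily that does not.

**Lemma 5.** *Let $\mathcal G$ be a set of typical formulas with $|\mathcal G|\ge2^{-t^{1-\beta'}}N^t$. There is a spread cell $(\mathcal A,K)$ with $\mathcal A\subseteq\mathcal G$ and $|K|\le t^{1-\beta'+o(1)}$ such that*
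$$\|\mathbf E_{\mathcal B}F^{\le d}-\mathbf E_{\mathcal A}F^{\le d}\|\le2\tau\quad\text{whenever }\mathcal B\subseteq\mathcal A\text{ and }|\mathcal B|\ge|\mathcal A|/Q. \tag{7}$$

*Proof.* Let $\rho(\mathcal A)$ be the radius of the smallest ball containing $\{F^{\le d}:f\in\mathcal A\}$. By **(C2)**, $\rho(\mathcal A)^2\le t^{-1+o(1)}$. Let $\kappa=4\tau^{-2}\log(4Q/\tau)=t^{2-\beta'+o(1)}$. Among all cells with $\mathcal A\subseteq\mathcal G$, choose one that maximizes
$$\Psi(\mathcal A,K)=\log\frac{|\mathcal A|}{N^{t-|K|}}-|K|-\kappa\,\rho(\mathcal A)^2 .$$
Each of the three summands is nonpositive, and $\Psi(\mathcal G,\emptyset)\ge-t^{1-\beta'+o(1)}$. This gives the bound on $|K|$.

Suppose that fixing the terms indexed by $I\subseteq L$ leaves a fraction $\alpha>0$ of $\mathcal A$. Pass to that subfamily and add $I$ to $K$. The radius does not grow, so $\Psi$ changes by at least $\log\alpha+|I|\log N-|I|$. Maximality gives $\alpha\le(2/N)^{|I|}$, so the cell is spread.

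Let $z$ be the center of the smallest ball for $\mathcal A$. For (7) it suffices to show that $\|\mathbf E_{\mathcal B}F^{\le d}-z\|\le\tau$ for every permitted $\mathcal B$, including $\mathcal A$ itself.

Suppose this fails. Then for some unit vector $v$, the quantity $\langle F^{\le d}-z,v\rangle$ has mean greater than $\tau$ on $\mathcal B$. It never exceeds 1, so it is at least $\tau/2$ on a set $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|\ge\tau|\mathcal B|/2$. Every $f\in\mathcal B'$ satisfies
$$\|F^{\le d}-z-\tfrac\tau2v\|^2\le\rho(\mathcal A)^2-\tau^2/4 .$$
Therefore $\Psi(\mathcal B',K)-\Psi(\mathcal A,K)\ge-\log(2Q/\tau)+\kappa\tau^2/4=1$, a contradiction. ∎

Lemma 4 concerns $F_L$, while (7) concerns $F=F_KF_L$. To combine them, we use that multiplication by $F_K$ is close to the identity on low-degree polynomials.

**Lemma 6.** *Let $(\mathcal A,K)$ be as in Lemma 5, and let $\bar F=\mathbf E_{\mathcal A}F$.*

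1. *For every function $\phi$, all but a $2/Q$ fraction of $f\in\mathcal A$ satisfy $|\langle\phi,F-\bar F\rangle|\le10\tau\|\phi F_K\|$.*
2. *$\|\bar F-\mu\|\le n^{-\Omega(1)}$.*
3. *Outside a set $X\subseteq\{0,1\}^n$ of measure $O(\tau^2)$, we have $\bar F(1-\bar F)\ge F_K/40$.*

*Proof.* The Boolean function $1-F_K$ has mean at most $|K|2^{-k}=n^{-\Omega(1)}$. By (1), every $g$ of degree at most $d$ satisfies
$$\|(1-F_K)g\|\le\|1-F_K\|_4\,\|g\|_4\le\|g\|/2 .$$

Take $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\ge|\mathcal A|/Q$, and put $\Delta=\mathbf E_{\mathcal B}F_L-\mathbf E_{\mathcal A}F_L$. Lemma 4 gives $\|\Delta^{>d}\|\le2\tau$. Since $F_K\Delta=\mathbf E_{\mathcal B}F-\bar F$, inequality (7) gives $\|(F_K\Delta)^{\le d}\|\le2\tau$. Thus
$$\|\Delta^{\le d}\|\le\|(F_K\Delta)^{\le d}\|+\|(1-F_K)\Delta\|\le2\tau+\tfrac12\|\Delta^{\le d}\|+2\tau .$$
It follows that $\|\Delta\|\le10\tau$, and hence
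$$|\langle\phi,\mathbf E_{\mathcal B}F-\bar F\rangle|=|\langle\phi F_K,\Delta\rangle|\le10\tau\|\phi F_K\|.$$
If part 1 failed, the formulas violating it with one of the two signs would form a set $\mathcal B$ contradicting this inequality.

Let $W=\mathbf E_{\mathcal A}F_L$. Then $\bar F=F_KW$, so $\|W-\bar F\|\le n^{-\Omega(1)}$. Averaging (3) over $\mathcal A$ now gives $\|W^{\le d}-\mu\|\le n^{-\Omega(1)}$. Lemma 4 gives $\|W^{>d}\|\le\tau$, and part 2 follows.

Let $X=\{x:|W(x)-\mu|>1/10\}$. Markov's inequality gives $\Pr[|W^{>d}|>1/20]\le400\tau^2$. Markov's inequality and (1), with a large constant $b$, give $\Pr[|W^{\le d}-\mu|>1/20]\le\tau^2$. Outside $X$ we have $0.035\le W\le0.47$, and so $W(1-W)\ge1/40$. This proves part 3. ∎

## 4 Hypothesis formation

We first show that true terms are easy to tell from false ones.

**Lemma 7.** *There is a constant $\gamma>0$ such that, if $f$ satisfies* **(C1)**, *then for every $k$-set $V$,*
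$$\Pr_x[V(x)=1\text{ and }T_i(x)=0\text{ for every }T_i\ne V]\ge\gamma/t .$$

*Proof.* We have $|U_I|\le k+\sum_{i\in I}(k-|T_i\cap V|)$. So **(C1)** gives $\sum_{i\in I}|T_i\cap V|\le k+c|I|$ for $|I|\le2k$. Thus at most $k$ terms meet $V$ in more than $c$ variables, and at most one meets it in more than $k/2+c$. Consequently
$$\sum_{T_i\ne V}2^{-|T_i\setminus V|}\le t2^{c-k}+k2^{c-k/2}+\tfrac12=O(1).$$
Decreasing events are positively correlated under a product measure (Harris's inequality). The probability is therefore at least $2^{-k}\prod_{T_i\ne V}(1-2^{-|T_i\setminus V|})$. Finish with $1-u\ge4^{-u}$ for $0\le u\le1/2$. ∎

Fix an integer $s$ with $2c\le s\le k$, and let $r=\lfloor s/2\rfloor$. For an $s$-set $S$, let $\psi_S$ be the average of $\chi_R$ over the $r$-subsets $R$ of $S$. Then $|\psi_S|\le1$, and $\psi_S(x)=1$ when $x$ satisfies $S$. Also $\|\psi_S\|^2=1/\binom sr\le(s+1)2^{-s}$. We need one more condition.

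**(C3)** Each term $T_i$ contains an $s$-set $S_i$ such that $|\langle(1-x_j)f_{-i},\psi_{S_i}\rangle|\le1/(kt)$ for all $j\in[n]$.

**Algorithm** $\mathsf{Extend}(s)$

1. For each $s$-set $S$ and each $j\notin S$, estimate $y(S,j)=\langle(1-x_j)f,\psi_S\rangle$ to within $\gamma/(20t)$.
2. Let $V(S)$ consist of $S$ and all $j\notin S$ whose estimate is below $\gamma/(4t)$. The *candidates* are the sets $V(S)$ of size $k$.
3. For each candidate $V$, estimate $\Pr[V=1,f=0]$ to within $\gamma/(20t)$. Output the OR of the candidates whose estimate is below $\gamma/(2t)$.

**Theorem 8.** *Let $m=Cs^2t^2/2^s$ for a sufficiently large constant $C$. If $f$ satisfies* **(C1)** *and* **(C3)**, *then $\mathsf{Extend}(s)$ outputs exactly the terms of $f$. It runs in time $n^{s+O(1)}$ with access to $\mathrm{VSTAT}(m)$. With probability $1-o(1)$, the oracle can be replaced by $O(mk\log n)$ random examples.*

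*Proof.* Since $f=f_{-i}+T_iF_{-i}$, and $\psi_{S_i}=1$ wherever $T_i=1$,
$$y(S_i,j)=\langle(1-x_j)f_{-i},\psi_{S_i}\rangle+\mathbf E[(1-x_j)T_iF_{-i}].$$
The first summand has magnitude at most $\gamma/(20t)$ by **(C3)**. The second is zero if $j\in T_i$.

If $j\notin T_i$, then $T_iF_{-i}$ is nonincreasing in $x_j$, so the second summand is at least $\frac12\mathbf E[T_iF_{-i}]$. The terms are distinct by **(C1)**, so Lemma 7 shows that this is at least $\gamma/(2t)$. Hence $V(S_i)=T_i$. This conclusion would survive a further error of $\gamma/(10t)$ in each estimate.

The probability in Step 3 is zero for a term of $f$, and at least $\gamma/t$ for any other $k$-set by Lemma 7. So the output is correct.

It remains to obtain the estimates. The function $\psi_S$ takes a value $\psi(u)$ that depends only on the number $u$ of ones in $S$. Thus $y(S,j)=\sum_{u=0}^s\psi(u)p_u$, where $p_u$ is the probability that $S$ has $u$ ones, $x_j=0$ and the label is 1. Query each $p_u$. Since $p_u\le\pi_u:=2^{-s}\binom su$, Cauchy–Schwarz bounds the total error by
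$$\sum_u|\psi(u)|\Big(\frac1m+\sqrt{\frac{\pi_u}m}\Big)\le\frac{s+1}m+\sqrt{\frac{s+1}m}\,\|\psi_S\|\le\frac{s+1}m+\frac{s+1}{\sqrt{m2^s}} .$$
The error in Step 3 is at most $1/m+\sqrt{2^{-k}/m}$. As $m\ge Cs^2t$, both errors are at most $\gamma/(20t)$ for large $C$.

All queries are Boolean and belong to a fixed family of size $n^{O(k)}$. By Bernstein's inequality and a union bound, empirical means over $O(mk\log n)$ examples are valid answers to all of them with probability $1-o(1)$. ∎

## 5 Random monotone DNF

The following lemma, proved in Appendix A, supplies all the conditions used above.

**Lemma 9.** *For any given $s=s(n)$ with $2c\le s\le k$, a formula drawn from $\mathcal M_n^{t,k}$ satisfies* **(C1)**, **(C2)** *and* **(C3)** *with probability $1-o(1)$.*

## 6 Proofs of Theorems 1 and 2

**Theorem 1. [Formally]** *Let $n^{1/a}\le t\le n^a$, and draw $f$ from $\mathcal M_n^{t,k}$.*

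1. *Fix $0\le\delta\le1$. With probability $1-o(1)$, the terms of $f$ can be found in time $n^{\delta k+O(1)}$, using either $\mathrm{VSTAT}(O(t^{2-\delta}\log^2n))$ or $O(t^{2-\delta}\log^4n)$ uniform random examples.*
2. *Fix $0<\beta<\delta\le1$, and let $m\le t^{2-\delta+o(1)}$. There is a rule for giving valid $\mathrm{VSTAT}(m)$ answers under which every learner making at most $n^{\beta k}$ queries has error at least $\mu-n^{-\Omega(1)}$, with probability $1-o(1)$ over $f$ and its own coins.*

*Proof.* Part 1 follows from Theorem 8 and Lemma 9 with $s=\max\{2c,\lceil\delta k\rceil\}$.

For part 2 let $\beta'=(\beta+\delta)/2$, so that $m\tau^2=o(1)$. Start with all typical formulas, and repeatedly remove a cell given by Lemma 5 until the remainder is too small for the lemma. The removed cells are disjoint and have total probability $1-o(1)$.

Fix one of these cells, and a query $q$ with true expectation $p$. Let $\bar p$ be the expectation of $q$ when $x$ is uniform and its label is 0 with probability $\bar F(x)$. The oracle returns $\bar p$ if that answer is valid, and $p$ otherwise. For targets outside all cells it returns $p$.

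We claim that $\bar p$ is valid for all but a $2/Q$ fraction of the cell. Put $\phi(x)=q(x,0)-q(x,1)$, so that $p-\bar p=\langle\phi,F-\bar F\rangle$. Let $\phi_0$ agree with $\phi$ outside $X$ and vanish on $X$. A $[0,1]$-valued random variable with mean $\bar p$ has variance at most $\bar p(1-\bar p)$. Conditioning on $x$ and using part 3 of Lemma 6, we get
$$\bar p(1-\bar p)\ge\mathbf E[\phi^2\bar F(1-\bar F)]\ge\|\phi_0F_K\|^2/40 .$$
Apply part 1 of that lemma to $\phi_0$. For all but a $2/Q$ fraction of the cell, $D=|p-\bar p|$ satisfies
$$D\le O(\tau)\sqrt{\bar p(1-\bar p)}+O(\tau^2)\le O(\tau)\sqrt{p(1-p)}+O(\tau)\sqrt D+O(\tau^2).$$
Since $O(\tau)\sqrt D\le D/2+O(\tau^2)$, we obtain $D=O(\tau\sqrt{p(1-p)}+\tau^2)$. The claim follows from $m\tau^2=o(1)$.

Now fix the learner's coins and run it on the answers $\bar p$, stopping it with an arbitrary output if it exceeds its budget. The queries and the hypothesis $h$ of this run depend only on the cell. By a union bound, this is the actual run for all but a $2n^{\beta k}/Q=2/n$ fraction of the cell.

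The error of $h$ is
$$\mathbf E[1-h]+\langle2h-1,F\rangle=\mu\,\mathbf E[h]+(1-\mu)\,\mathbf E[1-h]+\langle2h-1,F-\mu\rangle. \tag{8}$$
The first two summands on the right total at least $\mu$, because $\mu<1/2$. By parts 1 and 2 of Lemma 6, the last has magnitude $n^{-\Omega(1)}$ for all but a $2/Q$ fraction of the cell. ∎

An *adversary of rate $\eta$* sees $f$ and chooses $g:\{0,1\}^n\to[0,1]$ with $\|g-f\|_1\le\eta$. A uniform example $x$ then receives label 1 with probability $g(x)$. Error is still measured against $f$.

**Theorem 2. [Formally]** *Let $n^{1/a}\le t\le n^a$, fix $0<\delta<1/2$, and draw $f$ from $\mathcal M_n^{t,k}$.*

1. *There is a polynomial-time algorithm, using examples or $\mathrm{VSTAT}(\mathrm{poly}(n))$, that with probability $1-o(1)$ outputs a monotone DNF of error $n^{-\Omega(1)}$ against any adversary of rate $\eta=t^{-1/2-\delta}$.*
2. *There is an adversary of rate $\eta=t^{-1/2+\delta}$ with the following property. For each constant $b$, there are valid $\mathrm{VSTAT}(n^b)$ answers under which every learner making $n^b$ queries has error at least $\mu-n^{-\Omega(1)}$ with probability $1-o(1)$.*

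*Proof of part 1.* Take $s=4c+2$, so $r=2c+1$, and assume **(C1)** and **(C3)**. Run Steps 1 and 2 of $\mathsf{Extend}(s)$ on the noisy labels. Let $\xi=g-f$. The noise changes $y(S,j)$ by the average of
$$\tfrac12\big(\hat\xi(R)-\hat\xi(R\cup\{j\})\big)$$
over the $r$-subsets $R$ of $S$.

Call a set of size $r$ or $r+1$ *corrupt* if its coefficient in $\xi$ has magnitude above $\gamma/(10t)$. By (2) there are $O(t^2\Lambda^2\eta^2)=t^{1-2\delta+o(1)}$ corrupt sets. By the proof of Theorem 8, $T_i$ is a candidate unless one of its $r$-subsets lies in a corrupt set. Two terms share at most $2c<r$ variables by **(C1)**, so each corrupt set affects at most $r+1$ terms. The terms that are not candidates therefore have total measure at most $t^{-2\delta+o(1)}$.

Let $\epsilon=t^{-1/8}$. Start with $h=0$ and go through the candidates. For each candidate $V$, obtain estimates $\tilde u,\tilde v$, within $\epsilon^2/t$, of
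$$u=\Pr[V=1,\ h=0],\qquad v=\Pr[V=1,\ h=0,\ \text{label }0].$$
Add $V$ to $h$ if $\tilde u\ge\epsilon/t$ and $\tilde v\le\epsilon\tilde u$.

An accepted candidate has $v\le2\epsilon\tilde u\le4\epsilon u$. The newly covered regions are disjoint, so at the end $\Pr[h=1,f=0]\le4\epsilon+\eta$.

A rejected candidate has $u\le v/\epsilon+2\epsilon/t$. If it is a term $T_i$, then $v\le\langle|\xi|,T_i\rangle$. So the rejected terms leave uncovered a measure of at most
$$2\epsilon+\frac1\epsilon\Big\langle|\xi|,\sum_iT_i\Big\rangle\le2\epsilon+\frac{\sqrt\eta}{\epsilon}\Big\|\sum_iT_i\Big\|=O(\epsilon),$$
where we used (4) with $j=1$. ∎

*Proof of part 2.* We remove the low-degree fluctuation and clip, following the approach of [DFT+15]. The adversary leaves atypical formulas alone. For typical $f$, put $G=(F-F_*)^{\le d}$ and
$$Z=\tfrac\eta2+(1-\eta)(F-G)=Z_*+(1-\eta)F^{>d},\qquad\text{where } Z_*=\tfrac\eta2+(1-\eta)F_*^{\le d}.$$
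Note that $Z_*$ does not depend on $f$. Let $1-g$ be $Z$ clipped to $[0,1]$. By **(C2)**,
$$\|g-f\|_1\le\|Z-F\|_1\le\eta/2+\|G\|\le\eta.$$
Clipping acts only where $|G|>\eta/2$, and there it changes $Z$ by at most $|G|$. By (1) and **(C2)**, for every fixed $e\ge2$,
$$\|1-g-Z\|_1\le\mathbf E[(2|G|/\eta)^e]\le t^{-\delta e+o(1)}.$$
Hence $\|1-g-Z\|_1=t^{-\omega(1)}$.

Take $L=[t]$. By (5), two independent uniform formulas have a linked pair with probability at most $(t+1)^{2J}\theta^d=t^{-\omega(1)}$. Lemma 3 then gives $\|\mathbf E_{\mathcal B}F^{>d}\|=t^{-\omega(1)}$ for every set $\mathcal B$ of typical formulas with probability at least $n^{-b-1}$. Treating the two signs separately, we conclude that for each fixed $\phi$ with $|\phi|\le1$,
$$\Pr_f\big[f\text{ is typical and }|\langle\phi,F^{>d}\rangle|>n^{-b-1}\big]\le2n^{-b-1}. \tag{9}$$

Given a query $q$, let $\phi(x)=q(x,0)-q(x,1)$. The oracle answers $\mathbf E[q(x,1)]+\langle\phi,Z_*\rangle$ when this is valid, and answers truthfully otherwise. For typical $f$ outside the event in (9), this answer is off by at most $n^{-b-1}+t^{-\omega(1)}\le n^{-b}$, so it is valid.

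Fix the learner's coins. By a union bound, with probability $1-o(1)$ the learner follows one fixed run and outputs one fixed $h$. Now apply (8), (3), and (9) with $\phi=2h-1$. ∎

## 7 Discussion

**Side information.** The lower bound of Theorem 1 still holds if the learner is first given any $t^{1-\delta}$ bits of information about the target. Run the partition separately inside each class of formulas with the same advice. The leftover probability is at most $2^{t^{1-\delta}-t^{1-\beta'}}=o(1)$, and the advice is constant on each cell.

**Scope of the lower bounds.** Both lower bounds are unconditional, but they concern statistical queries. They do not exclude a faster learner that uses individual examples in some other way. It would be interesting to derive the need for $t^{2-o(1)}$ examples from a standard assumption such as the hardness of planted clique.

## A Proof of Lemma 9

**Condition (C1).** Fix $I$ with $|I|=j\le2k$, and reveal the $jk\le2k^2$ variables of its terms one at a time. Each repeats an earlier variable with conditional probability at most $4k^2/n$. A violation needs at least $cj$ repeats, so it has probability at most $(8k^4/n)^{cj}$. The sum over all $I$ is at most $\sum_{j\ge1}(t(8k^4/n)^c)^j=o(1)$.

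**Condition (C2).** The Efron–Stein inequality states that a function $Z$ of independent inputs has $\mathrm{Var}(Z)\le\sum_i\mathbf E(Z-Z_i)^2$, whenever $Z_i$ does not depend on the $i$th input. Apply it to each Fourier coefficient of $F$ of degree at most $d$, taking for $Z_i$ the same coefficient of $F_{-i}$. Since $F_{-i}-F=T_iF_{-i}$ has mean at most $2^{-k}$, inequality (2) gives
$$\mathbf E\|(F-F_*)^{\le d}\|^2\le\sum_i\mathbf E\|(T_iF_{-i})^{\le d}\|^2\le t\Lambda^24^{-k}\le4\Lambda^2/t .$$
By Markov's inequality, **(C2)** fails with probability at most $1/k$.

**Condition (C3).** Let $S_i$ be a uniformly random $s$-subset of $T_i$. Then $S_i$ is a uniform $s$-subset of $[n]$, independent of $f_{-i}$. Fix $f_{-i}$ and $j$, and let $u=(1-x_j)f_{-i}$. By Jensen's inequality and Parseval's identity,
$$\mathbf E\langle u,\psi_{S_i}\rangle^2\le\binom nr^{-1}\sum_{|R|=r}\hat u(R)^2\le\binom nr^{-1}\le\binom nc^{-1}.$$
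Markov's inequality and a union bound over $i$ and $j$ bound the failure probability by $tn(kt)^2/\binom nc=O(k^2/n)$. ∎
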